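# Decentralized SGD Can Be Exponentially More Sample-Efficient than Any Tuned Centralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized stochastic gradient descent (D-SGD) sometimes generalizes better than centralized SGD (C-SGD). Existing explanations describe a local sharpness penalty. They neither bound the resulting test error nor exclude that better tuning closes the gap. We prove a separation that tuning cannot remove. In sparse regression with a diagonal linear network on $d$ features, trained with unbiased Gaussian gradient noise of constant relative variance, D-SGD on a ring reaches test error $\varepsilon$ from $O(\varepsilon^{-2}\log d)$ examples in polynomial time. With the same network and gradient oracle, C-SGD needs $\Omega(d/\log d)$ examples to beat the zero predictor by any constant. The lower bound allows any loss, any initialization scale, exponentially many steps, and arbitrary adaptive learning rates, batch sizes and weight decay. We also show that (1) on every connected topology, D-SGD on a sufficiently wide network reaches sharpness comparable to that of the globally flattest interpolator, even at full batch size; and (2) the spectral gap has a sweet spot, as conjectured by Zhu et al. (2023).

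## 1 Introduction

In decentralized training, each worker keeps its own model and averages it with those of its neighbors (Lian et al., 2017; Koloskova et al., 2020). Most theory treats the resulting disagreement as an error, so its best possible conclusion is that D-SGD matches C-SGD. Experiments suggest that disagreement can also improve test accuracy (Zhang et al., 2021; Kong et al., 2021; Wang & Johansson, 2026).

Zhu et al. (2023) proposed an explanation. They showed that one step of the averaged D-SGD model agrees, up to higher-order terms, with a step of average-direction sharpness-aware minimization (SAM). A **gap** remains between this expansion and a generalization advantage:

- A one-step penalty does not determine where training ends or what the test error is there.
- C-SGD also reduces sharpness when its batch is small or its learning rate is large. The advantage of D-SGD could therefore be an artifact of tuning.

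Our **goal** is to close both parts of the gap in diagonal linear networks, a standard model for studying implicit bias. We show that

> *on the same i.i.d. data, and with the same gradient oracle, D-SGD can learn from exponentially fewer examples than every tuning of C-SGD.*

The contributions are as follows.

- We separate the two sample complexities: $O(\log d)$ against $\Omega(d/\log d)$ (Theorem 1). In this model, this answers the question of Zhu et al. (2022) whether decentralization has a superior implicit bias.
- We prove a global, non-asymptotic sharpness guarantee for D-SGD on disjoint data shards, and derive a test error bound from it (Theorem 2 and Corollary 3).
- We prove a lower bound for C-SGD that holds even when its hyperparameters are chosen online by someone who knows the target (Theorem 4).
- We prove that exact synchronization fails, very weak communication fails, and intermediate communication succeeds (Theorem 5).

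To our knowledge, this is the first sample complexity separation between D-SGD and arbitrarily tuned C-SGD on identically distributed data. Section 5 states its limits.

## 2 Related work

**Generalization of D-SGD.** Stability analyses bound the generalization gap of D-SGD from above (Sun et al., 2021; Zhu et al., 2022). Le Bars et al. (2024) recover the centralized bounds. Wu & Sun (2024) show that decentralized gradient descent from a small initialization matches centralized gradient descent in overparameterized sparse regression. Li et al. (2026) give topology-dependent test error bounds for two-layer convolutional networks. These results do not show that tuned centralized training is worse.

**Disagreement and flatness.** Following Zhu et al. (2023), Cao et al. (2024) study escape from local minima, and Wang & Johansson (2026) analyze disagreement under a frozen Hessian. The closest idea to ours is due to Gu et al. (2023). Near a manifold of minimizers, they show that Local SGD strengthens the regularizing drift without increasing the diffusion, and they hypothesize that this improves generalization. We prove an end-to-end consequence of such a mechanism for gossip. Collins et al. (2022) separate FedAvg from distributed gradient descent in a different setting, where clients have different tasks.

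**Diagonal linear networks.** These networks exhibit implicit biases caused by initialization (Woodworth et al., 2020), minibatch noise (Pesme et al., 2021) and label noise (HaoChen et al., 2021; Li et al., 2022). HaoChen et al. also observed that spherical noise does not induce sparsity: Langevin dynamics has no stationary distribution in their model. That observation motivates our lower bound. The fact that non-vanishing oscillations can reduce sharpness appears in analyses of normalized gradient descent (Arora et al., 2022; Josz, 2026).

## 3 Preliminaries

**Basic notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm, and $C$ for absolute constants. A parameter $w\in\mathbb R^p$, with $p=dh$, consists of $d$ blocks $w_l\in\mathbb R^h$. The diagonal linear network of width $h$ is
$$f_w(x)=\sum_{l=1}^d\beta_l(w)\,x_l,\qquad \beta_l(w)=|w_l|^2 .$$
Let $x\odot w=(x_lw_l)_{l\le d}$, so that $\nabla_wf_w(x)=2x\odot w$.

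Each feature has a fixed magnitude $|x_l|=s_l\in[a,1]$, where $a>0$. Labels satisfy $y=\langle\beta^*,x\rangle$ for some nonzero $\beta^*\ge0$. The test error and the training error on $n$ examples are
$$R(w)=\mathbb E|f_w(x)-y|,\qquad \hat R(w)=\frac1n\sum_{i=1}^n|f_w(x_i)-y_i| .$$

**Sharpness.** Define
$$S(w)=|x\odot w|^2=\sum_ls_l^2\beta_l(w),\qquad S^*=\sum_ls_l^2\beta_l^* .$$
At an interpolator, $4S(w)$ is the Hessian trace of the averaged loss $\frac12(f_w(x)-y)^2$. Thus $S$ measures isotropic average-direction sharpness.

**Gradient oracle.** A query for a per-example gradient $g$ returns
$$g+|g|\sqrt{\omega/p}\;Z,\qquad Z\sim\mathcal N(0,I_p),$$
with a fresh $Z$. The estimate is unbiased and has variance $\omega|g|^2$. This is the Gaussian version of the relative-variance model used for quantized gradients (Alistarh et al., 2017). Both algorithms use this oracle.

**Centralized SGD with arbitrary tuning.** A *centralized run* is any process
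$$w_{t+1}=\kappa_tw_t-\sum_{i=1}^n\rho_{t,i}\Big(x_i\odot w_t+\sqrt{\omega S(w_t)/p}\;Z_{t,i}\Big).\tag{1}$$
The values $\kappa_t\in\mathbb R$ and $\rho_t\in\mathbb R^n$ are chosen before the noise of step $t$ is drawn. They may depend on the data, the target, the past and additional randomness.

The vector $\rho_t$ encodes the learning rate, the batch (any subset of the data), the loss derivative, label noise and example weights. The scalar $\kappa_t$ encodes weight decay. Neither is bounded.

An initialization is *balanced* if $0<\max_l\beta_l(w_0)\le d\min_l\beta_l(w_0)$. Every nonzero multiple of the all-ones vector is balanced.

**Decentralized SGD.** The data are split among $m\ge2$ workers into disjoint shards of odd size $b=n/m$. At each step, a worker averages oracle calls over its shard for the loss $\frac12|f_w(x)-y|$, with the convention $\operatorname{sgn}0=1$. The total batch size is therefore $n$.

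Let the rows of $W_t$ be the local models, all initialized at $w_0$, and let the rows of $\hat G_t$ be the local gradient estimates. D-SGD is
$$W_{t+1}=PW_t-\eta\,Q\hat G_t .\tag{2}$$
Here $P$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_m$. The choice $Q=I$ is the Adapt-While-Communicate (AWC) algorithm studied by Zhu et al. (2023). The choice $Q=P$ is Adapt-Then-Communicate (ATC). Set
$$\gamma=1-\max_{k\ge2}|\lambda_k|,\qquad \mathcal K=\sum_{k\ge2}\frac1{1-\lambda_k^2},\qquad \mu=\frac{\lambda_{\min}(Q)}{b^2}.$$
For D-SGD, $w_t$ denotes the average of the local models. The output is $w_\tau$, with $\tau$ uniform on $\{0,\dots,T-1\}$.

## 4 Theoretical results

We first state the separation and sketch its proof. We then give the two general theorems behind it and study the role of the spectral gap.

### 4.1 An exponential separation between D-SGD and C-SGD

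For $k\le\sqrt d$, define the distribution $\mathcal D_k$ from independent uniform signs $\epsilon_1,\dots,\epsilon_d$ by
$$x_l=\epsilon_l/d\quad(l\le\sqrt d),\qquad x_l=\epsilon_l\quad(l>\sqrt d),\qquad y=\epsilon_k .$$
The label depends on one unknown small feature, and the large features are irrelevant. Here $a=1/d$, $\beta^*=de_k$ and $S^*=1/d$. The zero predictor has test error $1$.

**Theorem 1 (Separation).** *Let $d$ be sufficiently large, $32\le n\le d/(16\log d)$, $16\le\omega\le n/2$ and $h\ge n^2$. Draw $n$ independent examples from any $\mathcal D_k$.*

*(i) Run AWC D-SGD from the all-ones vector on a ring with weights $1/3$ and one example per worker. For a constant learning rate and a horizon $T\le(dh)^C$, both independent of $k$, with probability at least $0.99$,*
$$R(w_\tau)\le C\sqrt{\frac{\log d}{n}} .$$

*(ii) Every centralized run from a balanced initialization satisfies, with probability at least $0.99$,*
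$$\min_{t\le e^{d/20}}R(w_t)\ge1-\frac5{\sqrt d}.$$

The proof is in Appendix B.5.

**Sample complexity.** Fix $\omega=16$ and $h=d^2$, so that the network and the oracle do not depend on $n$. For fixed $\varepsilon$, D-SGD reaches error $\varepsilon$ with $O(\varepsilon^{-2}\log d)$ examples. C-SGD remains at error $1-o(1)$ with as many as $d/(16\log d)$ examples.

**Comparison with the large-batch explanation.** Zhu et al. (2023) argue that D-SGD retains a regularizer that C-SGD loses at large batch sizes. Part (ii) shows more: reducing the batch size, even to one, does not recover the performance of D-SGD.

### 4.2 Proof sketch and idea

Consider AWC with one example per worker. Let $G$ collect the exact local gradients, and average norms and inner products over workers.

**(1) Expand the norm around the next iterate.** Without noise, (2) gives the identity
$$\|W_{t+1}\|^2=\|PW_t\|^2-2\eta\langle G_t,W_{t+1}\rangle-\eta^2\|G_t\|^2 .$$
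The last term is about $-\eta^2S(w_t)$. For the absolute loss, the middle term is at most a label term plus a telescoping difference of training losses. Each step therefore pays for its sharpness out of the parameter norm, on every topology.

**(2) Remove the noise that gossip dissipates.** Only the network average of the noise accumulates. It adds about $\eta^2\omega S/n$ per step, which is at most half the payment when $\omega\le n/2$.

**(3) Bound the label term.** The logarithm of a block norm cannot grow at a positive rate forever. This limits the label term to $O(\eta^2S^*)$ per step on average, so the average sharpness is $O(S^*)$. The pairing of a norm with logarithms comes from the relative entropy potential for exponentiated gradient (Kivinen & Warmuth, 1997).

**(4) Find a quantity that centralized tuning cannot move.** We choose a weighted geometric mean of the irrelevant coefficients that responds to each example exactly as the relevant coefficient does, to first order. Their ratio is then unaffected by weight decay and, to first order, by gradient steps. All remaining effects of a step, however large, are outweighed by its noise.

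> **High-level intuition.** The regularization in C-SGD is driven by the squared norm of the averaged gradient, so batching shrinks the regularization and the noise together. In D-SGD it is driven by the average of the squared local gradient norms. Gossip averages away the noise and keeps the regularization.

### 4.3 Global sharpness minimization on every topology

Let $M$ collect the problem parameters:
$$M=p+n+\frac1a+\frac1\gamma+\frac1\mu+\|\beta^*\|_1+\frac1{S^*}+\max_l\Big(\beta_l(w_0)+\frac1{\beta_l(w_0)}\Big).$$

**Theorem 2 (D-SGD finds nearly flattest fits).** *There is an absolute constant $C_0$ with the following property. Fix a training set, a nonzero interpolator $\beta^*\ge0$ of it, and any $w_0$ with nonzero blocks. Suppose that $\gamma,\mu>0$ and*
$$h\ge\max\{3,\mathcal K\},\qquad 0\le\omega\le\min\{\mu n/2,\ \mu^2d/1024\}.$$
*Let $\eta\le M^{-C_0}$ and $T\ge M^{C_0}/\eta^2$. Conditionally on an event of probability at least $1-mTe^{-p/2}$,*
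$$\mathbb E\,S(w_\tau)\le\frac{300\,S^*}{\mu(1+\lambda_m)},\qquad \mathbb E\,\hat R(w_\tau)\le\sqrt\eta .$$
*If $\omega=0$, neither the width condition nor the conditioning is needed.*

One may take $\beta^*$ to be the flattest interpolator. The initialization need not be small or close to a minimizer. The spectral gap affects the required width and running time, while the final sharpness bound depends on the topology only through $\lambda_m$. Spectral sums like $\mathcal K$ also govern the convergence rates of Takezawa et al. (2026).

**Corollary 3 (Generalization).** *Suppose in addition that the examples are i.i.d. from any distribution with $|x_l|=s_l$ and $y=\langle\beta^*,x\rangle$, and that $400mT\le e^{p/2}$. With probability at least $0.99$,*
$$R(w_\tau)\le\frac{C\,S^*}{a\mu(1+\lambda_m)}\sqrt{\frac{\log(2d)}n}.$$

Both proofs are in Appendix B.2.

### 4.4 The limits of centralized tuning

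**Theorem 4 (Lower bound for C-SGD).** *Let $d$ be sufficiently large, $n\le d/(16\log d)$, $h\ge8$ and $\omega\ge16$. For every centralized run, each of the following holds with probability at least $0.99$.*

*(i) If the data come from $\mathcal D_k$ and $w_0$ is balanced, then $R(w_t)\ge1-5/\sqrt d$ for all $t\le e^{d/20}$.*

*(ii) If $x$ is uniform on $\{\pm1\}^d$, $\kappa_t=1$ for all $t$, and $\min_l\beta_l(w_0)\ge\alpha>0$, then $R(w_t)\ge\alpha\sqrt d/3-|\beta^*|$ for all $t\ge0$.*

The proof is in Appendix B.4. Together with Corollary 3, part (ii) gives the separation on the usual isotropic sparse regression problem, with no limit on training time. The unequal feature scales in part (i) serve to defeat small initialization and weight decay as well.

### 4.5 The sweet spot: the role of the spectral gap

Zhu et al. (2023, Question 2) conjecture that the best topology is neither too dense nor too sparse. Consider ATC with
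$$P_\gamma=(1-\gamma)I+\gamma\,\mathbf 1\mathbf 1^\top/m .$$
This family has spectral gap $\gamma$. It runs from independent training at $\gamma=0$ to C-SGD at $\gamma=1$.

**Theorem 5 (Sweet spot).** *Let $d$ be sufficiently large, $m=n\le d/(16\log d)$, $16\le\omega\le n/4$ and $h\ge2n$. Train on data from $\mathcal D_k$, starting at the all-ones vector. There are $\eta\ge(dh)^{-C}$ and $T\le(dh)^C$, independent of $\gamma$, such that each of the following holds with probability at least $0.99$.*

*(i) If $\gamma=1$, then $R(w_t)\ge1-5/\sqrt d$ for all $t\le e^{d/20}$.*

*(ii) If $n/h\le\gamma\le1/2$, then $R(w_\tau)\le C\sqrt{(\log d)/n}$.*

*(iii) If $\gamma\le\eta^2/40$, then $\mathbb E[R(w_t)\mid\text{data}]\to\infty$ as $t\to\infty$.*

The proof is in Appendix B.5.

## 5 Discussion and Broader Impact

**Question 1: Is gradient noise necessary for the separation?**

It is necessary for a lower bound against the whole class (1). Suppose that $\omega=0$ and the data come from $\mathcal D_k$. Two steps on one example, with weights $1$ and $-1$, multiply block $l$ by $1-s_l^2$ and erase every large feature. A step with weight $-dy_i$ on example $i$ then erases each small feature whose sign disagrees with $y_i$. After $O(\log d)$ examples, only the target remains with high probability. The upper bound in Theorem 2 does not need noise.

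**Question 2: Which centralized methods escape the lower bound?**

A central machine can simulate D-SGD, so some restriction is unavoidable. The class (1) does not include momentum, coordinatewise preconditioning, feature rescaling, parameter averaging or explicit SAM. It also queries each example at most once per step. With up to $J$ queries per example and step, the same proof applies when $\omega\ge16J$.

**Future work: Other architectures and larger shards.**

The upper bound uses diagonal networks, realizable labels and the absolute loss. It concerns a random iterate, and the exponent $C_0$ is not optimized. It also loses a factor $b^2$ and uses odd $b$ to prevent cancellation within a shard. Whether a similar separation holds for ReLU networks under minibatch noise alone remains open.

## 6 Conclusion

In diagonal linear networks with noisy gradients, decentralization gives a statistical advantage that no choice of learning rate, batch size or weight decay reproduces. Gossip suppresses gradient noise while preserving the sharpness regularization created by local steps. This reduces the sample complexity from nearly linear to logarithmic in the number of features.

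## Appendix A: Background

We use the following standard facts (Szarek, 1976; Ledoux & Talagrand, 1991; Vershynin, 2018). The $\epsilon_i$ are independent uniform signs.

**(F1) Sign sums.** If $|c|=1$ and $Y=\sum_ic_i\epsilon_i$, then $\mathbb E|Y|\ge1/\sqrt2$, $\mathbb Ee^{Y^2/4}\le\sqrt2$, and $\mathbb P(Y>t)\le e^{-t^2/2}$ for $t\ge0$.

**(F2) Symmetrization and contraction.** For i.i.d. $\xi_1,\dots,\xi_k\in\{\pm1\}^r$, the quantity
$$\mathbb E\sup_c\Big|\frac1k\sum_i|\langle c,\xi_i\rangle|-\mathbb E|\langle c,\xi_1\rangle|\Big|$$
is at most $4\sqrt{r/k}$ over $|c|\le1$, and at most $4\sqrt{2\log(2r)/k}$ over $\|c\|_1\le1$.

**(F3) Sign matrices.** A $D\times n$ matrix of independent uniform signs has operator norm at most $\sqrt D+C(\sqrt n+t)$ with probability at least $1-2e^{-t^2}$.

**(F4) Halfspaces.** For $D$ i.i.d. points in $\mathbb R^n$, the largest difference between the empirical and true probabilities of a halfspace has expectation at most $C\sqrt{n/D}$.

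**(F5) Gaussian norms.** If $Z\sim\mathcal N(0,I_p)$, then $\mathbb P(|Z|>2\sqrt p)\le e^{-p/2}$.

**(F6) Geometric means.** For a probability vector $c$ and $u_l,v\ge0$, we have $\prod_l(u_l+v)^{c_l}\ge\prod_lu_l^{c_l}+v$.

## Appendix B: Proof

### B.1 Lemmas on the consensus error

Sections B.1 and B.2 work under the assumptions of Theorem 2. We omit the time index, mark the next step by $+$, and write $\mathbb E_t$ for expectation given the past. A superscript $j$ selects a worker, a subscript $l$ selects a block, and a bar averages over workers.

**Truncation.** The noise of worker $j$ is $E^j=\sqrt{\omega S(w^j)/(bp)}\,Z^j$, with $Z^j$ standard Gaussian. Condition on $|Z_t^j|\le2\sqrt p$ for all $j$ and all $t<T$. By (F5), this event has probability at least $1-mTe^{-p/2}$.

The conditioned vectors remain independent and rotation invariant. Their covariance lies between $I/2$ and $I$, since $\mathbb E[|Z|^2;|Z|^2>4p]\le(p+2)/4$. Hence, for some $\nu\le\omega/b$, each $E^j$ is conditionally centered, has covariance $\nu S(w^j)I/p$, and has norm at most $3\sqrt{\nu S(w^j)}$.

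**Notation.** Let $r_i(u)=f_u(x_i)-y_i$, and let $j(i)$ be the worker holding example $i$. Put
$$g^j=\frac1b\sum_{i:\,j(i)=j}\operatorname{sgn}(r_i(w^j))\,x_i,\qquad G^j=g^j\odot w^j,\qquad L=\frac1n\sum_i|r_i(w^{j(i)})| .$$
Then $W^+=PW-\eta Q(G+E)$. Because $b$ is odd,
$$s_l/b\le|g_l^j|\le s_l.\tag{3}$$
Write $N=|w|^2$, $S=S(w)$ and $\bar S=\frac1m\sum_jS(w^j)$. We have $a^2N\le S\le N$ and $S\le\bar S$.

Let $\Pi=I-\mathbf 1\mathbf 1^\top/m$ and $\Delta=\Pi W$. Define two auxiliary processes, both started at zero:
$$\Xi^+=P\Xi+Q\Pi E,\qquad A^+=PA+Q\Pi g .$$
They track the disagreement caused by noise and by gradients, respectively.

The symbol $O^*(X)$ denotes a quantity of norm at most $M^CX$ on every sample path, where $C$ does not depend on $C_0$ or on time. Finitely many such constants occur, and $C_0$ is chosen large relative to all of them.

**Lemma B.1.** *Let $U_l=|w_l|+\sqrt{\nu N}$. At every step,*
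$$\Delta_l=O^*(\eta U_l),\qquad w_l^+-w_l=O^*(\eta U_l),\qquad A=O^*(1),\qquad \Xi=O^*(\sqrt{\nu N}),$$
$$w_l^j=(1-\eta A_l^j)w_l-\eta\Xi_l^j+O^*(\eta^2U_l).\tag{4}$$
*The ratios $N^+/N$, $U_l^+/U_l$, $S^+/S$ and $S(w^j)/S$ are all $1+O^*(\eta)$.*

*Proof.* We use a fact that follows by induction. If $Y_0=0$,
$$|Y_{t+1}|\le(1-\gamma)|Y_t|+\phi_t\quad\text{and}\quad\phi_{t+1}\ge(1-\gamma/2)\phi_t\ge0,$$
then $|Y_t|\le2\phi_t/\gamma$.

Suppose that $|\Delta_l|\le U_l$ for all $l$ up to time $t$. At those times, $G_l=O^*(U_l)$ and $E=O^*(\sqrt{\nu N})$. Thus $w_l^+-w_l=O^*(\eta U_l)$, and $N$ and $U_l$ change by factors $1+O^*(\eta)$.

Apply the fact to $\Delta_l^+=P\Delta_l-\eta Q\Pi(G_l+E_l)$. At time $t+1$ it gives $|\Delta_l|=O^*(\eta U_l)\le U_l$, which closes the induction. The same fact bounds $A$ and $\Xi$. The claims about $S$ follow from $a^2N\le S\le N$.

Finally, $Y=\Delta_l+\eta A_lw_l^\top+\eta\Xi_l$ lies in the range of $\Pi$ and satisfies
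$$Y^+=PY-\eta Q\Pi(G_l-g_lw_l^\top)+\eta A_l^+(w_l^+-w_l)^\top=PY+O^*(\eta^2U_l).$$
One more application of the fact gives (4). ∎

**Lemma B.2.** *Let $z_0=0$ and $z_{t+1}=Pz_t+Q\Pi\xi_t+e_t$ in $\mathbb R^m$, with $e_t\perp\mathbf 1$. Suppose that, given the past, $\xi_t$ has independent centered entries of variance at most $v_t$. Then*
$$\sum_{t<T}\mathbb E|z_t|^2\le2\mathcal K\sum_{t<T}\mathbb Ev_t+2\gamma^{-2}\sum_{t<T}\mathbb E|e_t|^2 .$$

*Proof.* Split $z_t$ by linearity. By orthogonality of martingale differences, the part driven by $\xi$ has second moment at most $\sum_{s<t}|P^{t-1-s}\Pi|^2\,\mathbb Ev_s$. Sum over $t$ and use $\sum_{k\ge0}|P^k\Pi|^2=\mathcal K$. The other part has norm at most $\sum_{s<t}(1-\gamma)^{t-1-s}|e_s|$, and Young's convolution inequality applies. ∎

### B.2 Proofs of Theorem 2 and Corollary 3

All time sums below run over $t<T$. Define
$$\Lambda=-2\eta\sum_t\mathbb E\langle\bar g_t,\beta^*\rangle-\tfrac12\mathbb EN_T .$$

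**Lemma B.3 (Energy).**
$$\frac\mu4\eta^2\sum_t\mathbb ES_t\le\Lambda+O^*(1),\qquad 2\eta\sum_t\mathbb EL_t\le\Lambda+O^*(1)+O^*(\eta^2)\sum_t\mathbb ES_t .$$

*Proof.* **(1) The norm identity.** For matrices, write $\langle V,V'\rangle=\frac1m\sum_j\langle v^j,v'^j\rangle$ and $\|V\|_*^2=\langle V,Q^{-1}V\rangle$. Set
$$V=W+\eta\Xi,\qquad\tilde V=PV-\eta QG .$$
Then $V^+=\tilde V-\eta\mathbf 1\bar E^\top$. Expanding $PV=\tilde V+\eta QG$ gives
$$\mathbb E_t\|V^+\|_*^2=\|PV\|_*^2-2\eta\langle G,\tilde V\rangle-\eta^2\langle G,QG\rangle+\eta^2\frac\nu m\bar S .$$
By (3), $\langle G,QG\rangle\ge\mu\bar S$. Also $\nu/m\le\omega/n\le\mu/2$ and $\|PV\|_*\le\|V\|_*$. Therefore
$$\mathbb E_t\|V^+\|_*^2\le\|V\|_*^2-2\eta\langle G,\tilde V\rangle-\frac\mu2\eta^2S.\tag{5}$$

**(2) The cross term.** For all $u,v$ we have $2\langle x\odot u,v\rangle=f_u(x)+f_v(x)-f_{u-v}(x)$. Lemma B.1 gives $\tilde V-W=O^*(\eta\sqrt N)$. Hence
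$$2\langle G,\tilde V\rangle\ge2\langle\bar g,\beta^*\rangle+L-\frac1n\sum_i|r_i(\tilde v^{j(i)})|-O^*(\eta^2N).\tag{6}$$
Define the unit vector $e^i=x_i\odot w/\sqrt S$, and let $z^i=\Xi e^i\in\mathbb R^m$. Since $W^+=\tilde V-\eta P\Xi-\eta QE$, for $j=j(i)$ we have
$$\mathbb E_t\,r_i(w^{j,+})=r_i(\tilde v^j)-2\eta\sqrt S\,(Pz^i)_j+O^*(\eta^2N).$$
Apply Jensen's inequality to this equation and substitute into (6) and (5):
$$\begin{aligned}\mathbb E_t\big[\|V^+\|_*^2-\eta L^+\big]\le{}&\|V\|_*^2-\eta L-2\eta\langle\bar g,\beta^*\rangle-\frac\mu2\eta^2S\\&+\frac{2\eta^2}n\sum_i\sqrt S\,|z^i|+O^*(\eta^3S).\end{aligned}\tag{7}$$

**(3) The disagreement caused by noise.** We have
$$z^{i,+}=Pz^i+Q\Pi Ee^i+\Xi^+(e^{i,+}-e^i).$$
The entries of $Ee^i$ have conditional variance at most $2\nu S/p$, and the last term is $O^*(\eta\sqrt S)$. The assumptions give $4\nu\mathcal K/p\le4\omega/d\le\mu^2/256$. Lemma B.2 and the Cauchy–Schwarz inequality yield
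$$2\sum_t\mathbb E\sqrt{S_t}\,|z_t^i|\le\big(\mu/8+O^*(\eta)\big)\sum_t\mathbb ES_t .$$

**(4) Summation.** We have $\|V_0\|_*^2=N_0$, $\|V_T\|_*^2\ge N_T$ and $L_T\le2N_T+\|\beta^*\|_1$. Summing (7) proves the first claim. For the second, sum (5) using
$$\langle G,\tilde V\rangle=\langle G,W\rangle+O^*(\eta N)=\langle\bar g,\beta^*\rangle+L+O^*(\eta S).\qquad∎$$

**Lemma B.4 (Label term).**
$$\Lambda\le O^*(1)+\frac{64\,\eta^2TS^*}{1+\lambda_m}.$$

*Proof.* Fix a block $l$. Define
$$\zeta=\frac{\eta\nu a^2}{24mp},\qquad B^2=|w_l|^2+\zeta N,\qquad\sigma^2=\frac{\nu\bar S}{mp},\qquad Y=\frac{\eta^2\sigma^2}{B^2},\qquad\delta=\eta^2+Y .$$
The vector $\bar E_l$ has conditional covariance $\sigma^2I_h$. Lemma B.1 implies $B>0$, and the definitions give
$$\delta=O^*(\eta),\qquad\eta U_l/B=O^*(\sqrt\delta),\qquad6\eta\zeta N/B^2\le Y/4.\tag{8}$$

**(1) One step of $\log B^2$.** Let $\theta=\frac1m\sum_jg_l^jA_l^j$ and $\chi=\frac1m\sum_jg_l^j\Xi_l^j$. Substituting (4) into the update of the average gives
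$$w_l^+=(1-\eta\bar g_l+\eta^2\theta)w_l+\eta^2\chi-\eta\bar E_l+O^*(\eta^3U_l).$$
It follows that
$$\mathbb E_t|w_l^+|^2=(1-2\eta\bar g_l+\eta^2\bar g_l^2+2\eta^2\theta)|w_l|^2+2\eta^2\langle w_l,\chi\rangle+\eta^2h\sigma^2+O^*(\eta^3U_l^2).$$
Let $X=(B^+/B)^2-1$. We have $|w_l|^2/B^2=1-\zeta N/B^2$ and $\mathbb E_tN^+-N\ge-2\eta\langle w,\bar G\rangle\ge-3\eta N$. Together with (8), these give
$$\mathbb E_tX\ge-2\eta\bar g_l+\eta^2\bar g_l^2+2\eta^2\theta+\Big(h-\frac14\Big)Y-\frac{2\eta^2|\langle w_l,\chi\rangle|}{B^2}-O^*(\eta\delta).$$
Moreover,
$$X=-\frac{2\eta}{B^2}\big(\bar g_l|w_l|^2+\langle w_l,\bar E_l\rangle\big)+O^*(\delta)=O^*(\sqrt\delta).$$
Thus $\mathbb E_tX^2\le4\eta^2\bar g_l^2+4Y+O^*(\delta^{3/2})$.

Now use $\log(1+X)\ge X-X^2/2-|X|^3$, valid for $|X|\le1/2$. The remainders total $O^*(\sqrt\eta\,\delta)\le\eta^2s_l^2+Y/4$. Therefore
$$\mathbb E_t\log\frac{(B^+)^2}{B^2}\ge-2\eta\bar g_l-\eta^2(\bar g_l^2-2\theta)-\eta^2s_l^2+\Big(h-\frac52\Big)Y-\frac{2\eta^2|\langle w_l,\chi\rangle|}{B^2}.\tag{9}$$

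**(2) The last two terms of (9).** They vanish if $\nu=0$. Otherwise put $v=w_l/(\sigma B)$ and $z=\Xi_lv$. Then
$$\frac{2\eta^2|\langle w_l,\chi\rangle|}{B^2}\le\frac{2\eta s_l\sqrt Y\,|z|}{\sqrt m}\le\frac h6Y+\frac{6\eta^2s_l^2|z|^2}{hm},$$
and $h/6\le h-5/2$ because $h\ge3$.

We have $z^+=Pz+Q\Pi E_lv+\Xi_l^+(v^+-v)$. The entries of $E_lv$ have conditional variance at most $mS(w^j)/\bar S\le2m$. The last term is $O^*(\sqrt\eta)$, since $\Xi_l^+=O^*(\sigma)$ and $v^+-v=O^*(\sqrt\eta/\sigma)$ by (8) and Lemma B.1. Lemma B.2 gives
$$\sum_t\mathbb E|z_t|^2\le\big(4m\mathcal K+O^*(\eta)\big)T\le5mhT .$$
So the last two terms of (9) have expected sum at least $-30\eta^2s_l^2T$.

**(3) The term $\bar g_l^2-2\theta$.** Take an eigenbasis of $P$ on $\mathbf 1^\perp$, orthonormal for the averaged inner product. In one mode, let $\lambda$ and $q\in(0,1]$ be the eigenvalues of $P$ and $Q$. Let $\alpha$ and $\varphi$ be the coordinates of $A_l$ and $g_l$. The recursion $\alpha^+=\lambda\alpha+q\varphi$ gives the identity
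$$2\varphi\alpha+\frac{2q\varphi^2}{1+\lambda}=\frac1q\Big[(\alpha^+)^2-\alpha^2+\frac{1-\lambda}{1+\lambda}(\alpha^++\alpha)^2\Big].$$
Since $\alpha_0=0$, the right side has a nonnegative sum over time. Summing over modes, we have $\theta=\sum\varphi\alpha$ and $\bar g_l^2+\sum\varphi^2\le s_l^2$. Hence
$$\sum_t(\bar g_{t,l}^2-2\theta_t)\le\frac{2s_l^2T}{1+\lambda_m}.$$

**(4) Summation.** Sum (9), and use $B_T^2/B_0^2\le2MN_T$ and $1+\lambda_m\le2$:
$$-2\eta\sum_t\mathbb E\bar g_{t,l}\le\mathbb E\log(2MN_T)+\frac{64\,\eta^2s_l^2T}{1+\lambda_m}.$$
Multiply by $\beta_l^*\ge0$ and sum over $l$. The claim follows from $\|\beta^*\|_1\log(2MN_T)\le N_T/2+O^*(1)$. ∎

*Proof of Theorem 2.* Lemma B.4 and the first claim of Lemma B.3 give
$$\mathbb ES(w_\tau)\le\frac{256\,S^*}{\mu(1+\lambda_m)}+O^*\Big(\frac1{\eta^2T}\Big)\le\frac{300\,S^*}{\mu(1+\lambda_m)} .$$
The second claim of Lemma B.3 then gives $\mathbb EL_\tau=O^*(\eta)$. By Lemma B.1, $\hat R(w)\le L+O^*(\eta S)$. Hence $\mathbb E\hat R(w_\tau)=O^*(\eta)\le\sqrt\eta$. The width condition was used only for terms that vanish when $\omega=0$. ∎

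*Proof of Corollary 3.* Write $f_w(x)-y=\langle c,\xi\rangle$, where $\xi_l=x_l/s_l$ and $c_l=s_l(\beta_l(w)-\beta_l^*)$. Then $\|c\|_1\le(S(w)+S^*)/a$. Let $\Gamma$ be the supremum in (F2) over the $\ell_1$ ball. By homogeneity, for all $w$,
$$R(w)\le\hat R(w)+\Gamma\,\frac{S(w)+S^*}a .$$
Apply Markov's inequality to $\Gamma$, $S(w_\tau)$ and $\hat R(w_\tau)$, each with failure probability $1/400$. The truncation event fails with probability at most $1/400$. Finally, $\sqrt\eta\le S^*/\sqrt n$, so the training error is absorbed in the stated bound. ∎

### B.3 Lemmas for the lower bound

**Lemma B.5 (Gaussian moments).** *Let $Z\sim\mathcal N(0,I_k)$. If $r\ge1$ or $1-k/2\le r<0$, then*
$$\mathbb E|u+\sigma Z|^{2r}\le\big(|u|^2+(k-2+2r)\sigma^2\big)^r .$$

*Proof.* For $\delta>0$, let $H=|u|^2+(k-2+2r)t+\delta$ and $F(u,t)=H^r$. Since $r(r-1)\ge0$,
$$\tfrac12\Delta_uF=rkH^{r-1}+2r(r-1)|u|^2H^{r-2}\le r(k-2+2r)H^{r-1}=\partial_tF .$$
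For a Brownian motion $\mathcal B$, the process $F(u+\mathcal B_t,\sigma^2-t)$ is thus a nonnegative local supermartingale, and so a supermartingale. Compare $t=0$ with $t=\sigma^2$, and let $\delta\downarrow0$ using Fatou's lemma. ∎

The next lemma controls gradient steps of every size. Throughout, $o(1)$ refers to $d\to\infty$ and is uniform in the other parameters.

**Lemma B.6.** *Let $d-\sqrt d\le D\le d$ and $n\le d/(16\log d)$. Let $\xi_1,\dots,\xi_D$ be independent and uniform on $\{\pm1\}^n$. With probability $1-o(1)$, the following holds.*

*For every $\xi_*\in\mathbb R^n$ with $|\xi_*|\le d^{-1/2}$, there is a probability vector $c$ with $0<c_l\le1.05/d$ such that, for all $\kappa\in\mathbb R$, $\rho\in\mathbb R^n$ and $\beta\in(0,\infty)^D$,*
$$\prod_l\Big((\kappa-\langle\xi_l,\rho\rangle)^2\beta_l+10|\rho|^2\,\mathrm{AM}\Big)^{c_l}\ge(\kappa-\langle\xi_*,\rho\rangle)^2\,\mathrm{GM},\tag{10}$$
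*where $\mathrm{AM}=\sum_lc_l\beta_l$ and $\mathrm{GM}=\prod_l\beta_l^{c_l}$.*

*Proof.* Write $u=|\rho|^2$, $z_l=\langle\xi_l,\rho\rangle$ and $z_*=\langle\xi_*,\rho\rangle$. Each random estimate below holds with probability $1-o(1)$.

**(1) Choose the weights.** Consider the convex set
$$K=\Big\{\frac1D\sum_le_l\,(1,\xi_l):\ |e_l|\le1\Big\}\subset\mathbb R^{n+1}.$$
Its support function at a unit vector $(v_0,v)$ is $\frac1D\sum_l|v_0+\langle v,\xi_l\rangle|$. By symmetry and (F1), the expectation of this quantity is at least $1/\sqrt2$. By (F2), it is at least $1/2$ for all unit vectors simultaneously. Thus $K$ contains the ball of radius $1/2$.

The mean $\bar\xi=\frac1D\sum_l\xi_l$ satisfies $\mathbb E|\bar\xi|^2=n/D=o(1)$. So $|\xi_*-\bar\xi|\le0.02$, and $(0,\xi_*-\bar\xi)$ has a representation with $|e_l|\le0.04$. Set $c_l=(1+e_l)/D$. This is a probability vector with $c_l\le1.05/d$. By construction and by (F3), for all $\rho$,
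$$\sum_lc_lz_l=z_*,\qquad\sum_lc_lz_l^2\le1.1\,u.\tag{11}$$

**(2) Few blocks can be nearly erased.** We claim that, whenever $0<u\le1/9$,
$$\log(1/u)\sum_lc_l\,\mathbb 1\{z_l>3/4\}\le2.5\,u.\tag{12}$$
By (F1) and Markov's inequality, a fixed set $I$ of size $s\ge1$ violates
$$\Big|\sum_{l\in I}\xi_l\Big|^2\le4s\big(n+2s\log(eD/s)\big)$$
with probability at most $(eD/s)^{-2s}$. There are at most $(eD/s)^s$ such sets, and $\sum_{s=1}^D(eD/s)^{-s}=o(1)$. So the inequality holds for all $I$.

Take $I=\{l:z_l>3/4\}$, and suppose it is nonempty. Then $u>1/(2n)$. Also $3s/4\le\sqrt u\,|\sum_{l\in I}\xi_l|$, which implies
$$s\le8un+16us\log(eD/s).$$
Hence $s\le16un$ or $s\le eDe^{-1/(32u)}$. In the first case, the left side of (12) is at most $1.05\cdot16un\log(2n)/d\le1.05u$. In the second case, it is at most $u$ provided that $u\le u_1$, for an absolute constant $u_1>0$.

For $u_1\le u\le1/9$, (F1) and (F4) give $s/D\le e^{-9/(32u)}+o(1)$. Since $t(\log t)e^{-9t/32}\le1.6$ for $t\ge9$, (12) holds in this range too.

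**(3) Prove (10).** The case $u=0$ is an equality. If $\kappa=0$, use $\mathrm{AM}\ge\mathrm{GM}$ and $z_*^2\le u/d$. Otherwise rescale $(\kappa,\rho)$ so that $\kappa=1$. If $u\ge1/9$, then $(1-z_*)^2\le(3+d^{-1/2})^2u\le10u$, which suffices.

Let $0<u<1/9$. We use two pointwise inequalities:
$$(1-z)^2\beta_l+u\,\mathrm{AM}\ge\beta_l\max\{|1-z|,u\}^2\,e^{-u\beta_l/\mathrm{AM}},$$
$$\log\max\{|1-z|,u\}\ge-z-1.2z^2-\log(1/u)\,\mathbb 1\{z>3/4\}.$$
The first follows from $te^{-t}\le1$. The second follows from $\log(1-z)\ge-z-1.2z^2$ when $z\le3/4$, and is immediate otherwise.

By (F6), (11) and (12), the left side of (10) is at least
$$\mathrm{GM}\,e^{-2z_*-2.64u-5u-u}+9u\,\mathrm{AM}\ \ge\ \mathrm{GM}\big(e^{-2z_*}(1-8.64u)+9u\big).$$
For large $d$ we have $e^{-2z_*}\le1.04$. The last expression is then at least $e^{-2z_*}\mathrm{GM}\ge(1-z_*)^2\mathrm{GM}$. ∎

### B.4 Proof of Theorem 4

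Let $\mathcal L=\{l:s_l=1\}$. Apply Lemma B.6 to the data columns $\xi_l=(x_{i,l})_{i\le n}$ for $l\in\mathcal L$. In part (i), take $\xi_*=(x_{i,k})_{i\le n}$, whose norm is $\sqrt n/d\le d^{-1/2}$. In part (ii), take $\xi_*=0$. Fix data for which the lemma holds, and evaluate $\mathrm{AM}$ and $\mathrm{GM}$ at $(\beta_l(w))_{l\in\mathcal L}$.

**(1) One step.** Given the past, (1) reads
$$w_l^+=\Big(\kappa-\sum_i\rho_ix_{i,l}\Big)w_l+\sqrt{v/h}\;Z_l,\qquad v=\frac{\omega|\rho|^2S(w)}d,$$
with independent standard Gaussian blocks $Z_l$. Almost surely, either all blocks are nonzero or $w=0$. The latter state is absorbing and cannot occur in part (ii).

Since $\mathrm{AM}\le1.05\,S(w)/d$ and $\omega\ge16$, we have $v\ge15.2\,|\rho|^2\mathrm{AM}$. Put $r=d/20$. Then $2rc_l\le0.105$, and $h\ge8$ gives
$$\frac{h-2-2rc_l}h\,v\ge0.736\,v\ge10|\rho|^2\mathrm{AM}+\frac v{20}.$$
Let $\psi=(\kappa-\langle\xi_*,\rho\rangle)^2$. Apply Lemma B.5 to each block with exponent $-rc_l$, and then use (F6) and (10):
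$$\mathbb E_t(\mathrm{GM}^+)^{-r}\le(\psi\,\mathrm{GM}+v/20)^{-r}.\tag{13}$$
We will also use the Cauchy–Schwarz bound
$$\mathrm{GM}\le\mathrm{AM}\le\sqrt{1.05/d}\;|\beta_{\mathcal L}(w)|.\tag{14}$$

**(2) Proof of part (ii).** Here $\psi=1$, so $\mathrm{GM}_t^{-r}$ is a nonnegative supermartingale by (13). By the maximal inequality, $\mathrm{GM}_t\ge\alpha/2$ for all $t$ with probability at least $1-2^{-r}$. On this event, (F1) and (14) give
$$R(w_t)\ge\frac{|\beta(w_t)|-|\beta^*|}{\sqrt2}\ge\frac{\alpha\sqrt d}3-|\beta^*| .$$

**(3) Proof of part (i).** Let $\Gamma=\beta_k(w)/\mathrm{GM}$, with $\Gamma=0$ at $w=0$. Lemma B.5 gives
$$\mathbb E_t\,\beta_k(w^+)^r\le\big(\psi\beta_k(w)+rv\big)^r .$$
Since $k\notin\mathcal L$, block $k$ is conditionally independent of $\mathrm{GM}^+$. Unless $w^+=0$, combining with (13) yields
$$\mathbb E_t(\Gamma^+)^r\le\Big(\frac{\psi\beta_k(w)+rv}{\psi\,\mathrm{GM}+v/20}\Big)^r\le\max\{\Gamma,d\}^r\le\Gamma^r+d^r .$$
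The final bound also holds when $w^+=0$.

Balance gives $\Gamma_0\le d$. Stopping when $\Gamma_t$ first exceeds $3d$, we obtain
$$\mathbb P\Big(\max_{t\le e^r}\Gamma_t>3d\Big)\le(1+e^r)\,3^{-r}=o(1).$$

It remains to bound the error when $\Gamma\le3d$. We may assume $R(w)<1$. Then (F1) gives $|\beta_{\mathcal L}(w)|<\sqrt2$, and (14) gives $\mathrm{GM}\le\sqrt{2.1/d}$. Hence $\beta_k(w)/d\le3\,\mathrm{GM}\le5/\sqrt d$, and
$$R(w)\ge\mathbb E\big[(y-f_w(x))\,y\big]=1-\frac{\beta_k(w)}d\ge1-\frac5{\sqrt d}.\qquad∎$$

### B.5 Proofs of Theorems 1 and 5

*Proof of Theorem 1.* Part (ii) is Theorem 4(i).

For part (i), the ring has eigenvalues $1-\frac43\sin^2(\pi j/n)$ for $0\le j<n$. Thus $1+\lambda_m\ge2/3$, and
$$\mathcal K\le\frac98\sum_{j=1}^{n-1}\frac1{\sin^2(\pi j/n)}=\frac38(n^2-1)\le h .$$
We have $\mu=1$, $S^*/a=1$, and $\omega\le n/2\le d/1024$ for large $d$. Since $1/\gamma\le2\mathcal K$, we also have $M\le(dh)^C$. Choose $\eta=M^{-C_0}$ and $T=\lceil M^{3C_0}\rceil$. Then $400mT\le e^{p/2}$ for large $d$, and Corollary 3 applies. ∎

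*Proof of Theorem 5.* At $\gamma=1$ the algorithm is a centralized run, so (i) follows from Theorem 4(i).

In (ii), we have $\mu=\lambda_m=1-\gamma\ge1/2$ and $\mathcal K\le n/\gamma\le h$. The bounds on $\omega$ in Theorem 2 hold for large $d$. Moreover, $M\le(dh)^C$ uniformly over this range of $\gamma$. Choose $\eta$ and $T$ from this common bound and apply Corollary 3.

For (iii), split $\mathcal L$ into $\mathcal L_j^+$ and $\mathcal L_j^-$ according to the sign of the feature in worker $j$'s example. By (F1) and a union bound, all these sets have at least $d/3$ elements with probability $1-o(1)$. Fix such data, and define
$$H_j(w)=|w_{\mathcal L_j^+}|\,|w_{\mathcal L_j^-}|\le S(w)/2 .$$

Let $u^j$ be worker $j$'s model after its local step and before gossip. The exact gradient multiplies one of the two parts by $1+\eta$ and the other by $1-\eta$. The two parts receive independent noise.

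Lemma B.5 with exponent $-1/2$, followed by Jensen's inequality, gives $\mathbb E|v+\sigma Z|\ge(|v|^2+(k'-3)\sigma^2)^{1/2}$ in dimension $k'\ge3$. Each part has $k'-3\ge p/4$, and $\sigma^2=\eta^2\omega S(w^j)/p$. Using $\sqrt{(x+c)(x'+c)}\ge\sqrt{xx'}+c$, we get
$$\mathbb E_tH_j(u^j)\ge(1-\eta^2)H_j(w^j)+\frac{\eta^2\omega}4S(w^j)\ge H_j(w^j)+\frac{\eta^2\omega}5S(w^j).$$

Next, $|H_j(u)-H_j(u')|\le|u_{\mathcal L}-u'_{\mathcal L}|\,(|u_{\mathcal L}|+|u'_{\mathcal L}|)$. The matrices $I-P_\gamma$ and $P_\gamma$ have operator norms $\gamma$ and $1$. So gossip decreases the worker average $\bar H$ by at most $\frac{2\gamma}n\sum_j|u^j_{\mathcal L}|^2$. The conditional expectation of this loss is at most $2\gamma(4+\omega)\bar S\le\eta^2\omega\bar S/10$. Therefore
$$\mathbb E_t\bar H^+\ge\bar H+\frac{\eta^2\omega}{10}\bar S\ge\Big(1+\frac{\eta^2\omega}5\Big)\bar H .$$
Since $\bar H_0>0$, it follows that $\mathbb E\bar S_t\ge2\mathbb E\bar H_t\to\infty$.

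Finally, (F1) gives $R(w)\ge|w_{\mathcal L}|^2/\sqrt{2d}$. The noise of the most recent step alone then yields
$$\mathbb ER(w_{t+1})\ge\frac{\eta^2\omega}{2n\sqrt{2d}}\,\mathbb E\bar S_t\longrightarrow\infty .\qquad∎$$
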